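# Best stable partners in the Roommates problem with short lists

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stable marriage problem, some stable matching gives at least half of the matched agents their best stable partner. We determine what remains of this guarantee in solvable roommates instances with strict preferences and short lists.

Suppose that no stable matching gives more than $k\ge 3$ agents their best stable partner. The largest possible number of matched agents is exactly $2k$ for lists of length at most 2, exactly $k(k+1)$ for length at most 3, and between $k2^k$ and $k2^{k+1}$ for length at most 4. For length 5 it is unbounded, even when $k=2$. In our extremal examples, every acceptable pair belongs to a stable matching.

Simola and Manlove asked whether the number of agents with their best stable partner can be maximised or approximated. We show that, with $n$ matched agents, it is NP-hard to approximate within $n^{1-\varepsilon}$ for lists of length 4. For length 3 it is NP-hard within $n^{1/2-\varepsilon}$, and we give a $(\sqrt n+1)$-approximation algorithm.

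Parameterised by the solution value, the problem has a kernel with quadratically many agents for length 3, is fixed-parameter tractable for length 4, and is W[1]-hard for length 5. Unless NP ⊆ coNP/poly, the exponent of the first kernel is optimal and there is no polynomial kernel for length 4.

## 1 Introduction

In the Stable Roommates problem with Incomplete lists (SRI), each agent strictly ranks some of the others. The task is to pair agents so that no two of them would rather be with each other. An instance can have many stable matchings, and a natural way to choose one is to count the agents who get their first choice. Maximising this count is called FC-SRI.

Simola and Manlove [22] proved that FC-SRI is NP-hard for lists of length at most 3. For unbounded lists they proved that it is W[1]-hard, and that it has no constant-factor approximation unless P = NP. The latter reduction gives most agents a first choice that they can never obtain. They therefore asked whether the situation improves if we count the agents who get their *best stable partner*, that is, the best partner they have in any stable matching. We call this problem BSP-SRI.

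There is reason to hope that it does. The number of first choices can be zero, even in a marriage instance. The man-optimal matching, on the other hand, gives every matched man his best stable partner [14]. If some constant fraction of roommates could always be satisfied in this sense, a constant-factor approximation would be a plausible goal.

We determine how many roommates can always be satisfied. With $n$ matched agents, the guarantee is $n/2$ for lists of length at most 2, about $\sqrt n$ for length 3, about $\log_2 n$ for length 4, and just 2 for length 5. The complexity of BSP-SRI changes at the same list lengths, as Table 1 shows.

| Maximum list length | Largest $n$ if the optimum is at most $k$, for $k\ge3$ | Approximation | Parameter $k$ |
|---|---|---|---|
| 2 | $2k$ | every stable matching is optimal | polynomial time |
| 3 | $k(k+1)$ | $\sqrt n+1$ possible, $n^{1/2-\varepsilon}$ NP-hard | kernel with $O(k^2)$ agents, none with $O(k^{2-\varepsilon})$ bits |
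| 4 | between $k2^k$ and $k2^{k+1}$ | $n^{1-\varepsilon}$ NP-hard | FPT, no polynomial kernel |
| 5 or more | unbounded, even for $k=2$ | $n^{1-\varepsilon}$ NP-hard | W[1]-hard |

*Table 1: Results for solvable instances of BSP-SRI. The kernel lower bounds assume NP ⊄ coNP/poly.*

Our examples and reductions contain no unattainable choices at all: every entry of every list is used by some stable matching. On such instances BSP-SRI and FC-SRI coincide. The hardness results therefore also answer a second question of [22], namely whether FC-SRI stays inapproximable when lists are bounded.

Section 2 gives background and definitions. Section 3 contains the constructions, and Section 4 proves the matching guarantees. Section 5 derives the results on approximation and parameterised complexity. We conclude in Section 6.

## 2 Background

### 2.1 Stable Roommates problem

Gale and Shapley [14] introduced the problem, and Irving [19] showed how to decide solvability in polynomial time. The stable matchings of an instance can be described by a 2-SAT formula [12, 16, 17]. Cheng and Lin [7] showed that they form a median graph, and that every median graph arises when list lengths are unrestricted. Lemma 6 below is a version of the known 2-SAT description. Our guarantees come from showing that short lists tie the clauses of this formula to the objective function.

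### 2.2 Hardness results and approximability

The closest earlier work is [22], which also gives an $O(n^{k+2})$ algorithm for finding a stable matching with $k$ first choices. Glitzner and Manlove [15] carried its constant-factor inapproximability over to stable partitions. Cseh et al. [9] studied egalitarian matchings with short lists. Fixed-parameter algorithms are known for egalitarian matchings, parameterised by their cost [5], and for optimal matchings, parameterised by a distance from marriage instances [8].

Antony and Borse [1] encode independent sets with Latin-square gadgets in their work on edge-disjoint stable matchings. They do not consider our measure, but their three-state gadget could be used to prove it inapproximable for unbounded lists. It relies on pairs that are never stable, and for bounded lists its optimum is linear in $n$. We are not aware of earlier bounds like those in the second column of Table 1.

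We borrow two ideas from outside matching theory. The random experiment in Section 4.3 extends the usual probabilistic proof of Hansel's lemma on covering a complete graph by bicliques [18]. The example in Section 3.3 uses the row-and-column idea of Chen's encoding of the at-most-one constraint [6].

### 2.3 Formal definitions

Preferences are strict and acceptability is mutual. An agent prefers every acceptable partner to being unmatched. An acceptable pair *blocks* a matching if its members prefer each other to their current situations, and a matching with no blocking pair is *stable*. Unless we say otherwise, instances are *solvable*, meaning that they have a stable matching, and they contain an acceptable pair.

**Lemma 1** ([17]). *All stable matchings match the same agents. If $M$ and $M'$ are stable and $\{a,b\}\in M\setminus M'$, then exactly one of $a,b$ prefers $M'$ to $M$.*

*Proof.* Let $X$ be the set of agents who prefer $M$, and $Y$ the set of those who prefer $M'$. As $M'$ is stable, $M$ maps $X$ injectively into $Y$. Likewise $M'$ maps $Y$ injectively into $X$. Both maps are therefore bijections, which gives both statements. ∎

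We write $n$ for the number of matched agents. In all our constructions, every agent is matched.

**Definition 1.** A pair is *stable* if some stable matching contains it. Its members are then *stable partners*. For a matched agent $a$, let $\mathrm{best}(a)$ and $\mathrm{worst}(a)$ be her most and least preferred stable partners. An instance is *fully attainable* if every acceptable pair is stable.

**Definition 2.** For a stable matching $M$ of $I$, let $\mathrm{bsp}(M)$ be the number of matched agents $a$ with $M(a)=\mathrm{best}(a)$. Let $\mathrm{opt}(I)$ be its maximum. *BSP-SRI* asks for a stable matching attaining this maximum. *BSP-DEC-SRI* asks, given $I$ and $k$, whether $\mathrm{opt}(I)\ge k$.

**Definition 3.** $N_d(k)$ is the supremum of $n$ over solvable instances $I$ with lists of length at most $d$ and $\mathrm{opt}(I)\le k$.

Given sets of forced and forbidden pairs, one can find in polynomial time a stable matching that respects them, or report that none exists [13]. In particular, $\mathrm{best}(a)$ is computable in polynomial time.

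We write $\alpha(G)$ for the largest size of an independent set in a simple graph $G$.

## 3 Instances with few best stable partners

**Theorem 1.** *We have $N_2(k)\ge 2k$ and $N_3(k)\ge k(k+1)$ for $k\ge2$, $N_4(k)\ge k2^k$ for $k\ge3$, and $N_5(2)=\infty$. Each bound is witnessed by fully attainable instances.*

For length 2, take a cycle of $2k$ agents in which everyone prefers her successor to her predecessor. Its stable matchings are its two perfect matchings, and each gives $k$ first choices.

The other constructions have a common form. Let $f_1,\dots,f_d$ be permutations of a finite set $P$ with $f_{d+1-i}=f_i^{-1}$. Suppose that $p,f_1(p),\dots,f_d(p)$ are distinct for each $p\in P$. Give agent $p$ the list
$$p:\quad f_1(p)\ \ f_2(p)\ \cdots\ f_d(p).$$
If $p$ ranks $q$ in position $i$, then $q$ ranks $p$ in position $d+1-i$. We compose permutations from right to left.

**Lemma 2.** *The perfect stable matchings of this instance correspond bijectively to the chains $\emptyset=U_0\subseteq U_1\subseteq\dots\subseteq U_d=P$ that satisfy*
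$$f_i(U_i)=f_{i+1}(U_i)=P\setminus U_{d-i}\tag{1}$$
*for $1\le i\le d/2$. Here $U_i$ is the set of agents who get one of their first $i$ choices.*

*Proof.* Taking inverses and complements shows that (1) for $i$ is equivalent to (1) for $d-i$. We may therefore use the range $1\le i\le d-1$.

Take a perfect stable matching. An agent is outside $U_i$ exactly when her partner is in $U_{d-i}$, so $|P\setminus U_i|=|U_{d-i}|$. If $p\notin U_i$, then $p$ prefers $f_i(p)$ to her partner, and stability gives $f_i(p)\in U_{d-i}$. By counting,
$$f_i(P\setminus U_i)=U_{d-i}.$$
Hence $f_i(U_i)=P\setminus U_{d-i}$. The displayed identity for $d-i$, together with $f_{d-i}^{-1}=f_{i+1}$, gives the rest of (1).

Conversely, take a chain satisfying (1). For $1\le i\le d$, we have $f_i(U_i)=P\setminus U_{d-i}$ and $f_i(U_{i-1})=P\setminus U_{d+1-i}$. Thus $f_i$ maps $U_i\setminus U_{i-1}$ onto $U_{d+1-i}\setminus U_{d-i}$. Pairing each $p\in U_i\setminus U_{i-1}$ with $f_i(p)$ therefore defines a perfect matching. If $p$ prefers $f_j(p)$ to her partner, then $p\notin U_j$. So $f_j(p)\in U_{d-j}$, and $f_j(p)$ prefers her own partner to $p$. ∎

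In each construction below such a chain exists, so by Lemma 1 the chains describe all stable matchings. To prove full attainability, it suffices to show that each agent can get each of her first $\lceil d/2\rceil$ choices.

### 3.1 Lists of length 3

Let $H$ be a simple graph of minimum degree at least 2. A *dart* is an ordered pair $(u,v)$ of adjacent vertices, and $u$ is its *tail*. Let $\mu(u,v)=(v,u)$. Let $\rho$ be a permutation of the darts with one cycle for each vertex, consisting of the darts with that tail.

**Lemma 3.** *There is a fully attainable instance $I_3(H)$, with $2|E(H)|$ agents and lists of length 3, whose stable matchings correspond bijectively to the independent sets $S$ of $H$. The matching for $S$ has $\mathrm{bsp}=\sum_{v\in S}\deg(v)$.*

*Proof.* Let $P$ be the set of darts and put
$$(f_1,f_2,f_3)=(\mu\rho,\ \mu,\ \rho^{-1}\mu).$$
The list of $(u,v)$ has the form $(v',u),(v,u),(v,u')$, with $v'\ne v$ and $u'\neq u$. These darts are distinct, and none has tail $u$.

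Condition (1) says that $\rho(U_1)=U_1$ and $U_2=P\setminus\mu(U_1)$. So $U_1$ consists of the darts whose tails lie in some vertex set $S$. The inclusion $U_1\subseteq U_2$ says exactly that $S$ is independent.

The choice $S=\emptyset$ gives everyone her second choice, and $S=\{u\}$ gives $(u,v)$ her first. The instance is therefore fully attainable, and $\mathrm{bsp}=|U_1|$. ∎

Taking $H=K_{k+1}$ gives $k(k+1)$ agents and optimum $k$.

### 3.2 Lists of length 4

A *term* is a conjunction of distinct Boolean variables, each possibly negated. Consider a list of terms, each with a cyclic order on its variables. We call the list *balanced* if:

- (a) every variable occurs equally often with each sign, and at least twice with each;
- (b) there are no variables $x,y$, equal or not, such that $y$ directly follows $x$ in some term and $x$ directly follows $y$ in some term.

**Lemma 4.** *A balanced list of terms yields a fully attainable instance with lists of length 4 and one agent for each occurrence of a variable. Its stable matchings correspond to the pairs consisting of a truth assignment and a set of terms that it satisfies. The value of $\mathrm{bsp}$ is the total length of these terms.*

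*Proof.* Let $P$ be the set of occurrences. Let $\tau$ send each occurrence to the next one in its term. Let $\sigma$ have one cycle for each variable, visiting its positive and negative occurrences alternately. Put
$$(f_1,f_2,f_3,f_4)=(\sigma\tau,\ \sigma,\ \sigma^{-1},\ \tau^{-1}\sigma^{-1}).$$

Let $p$ be an occurrence of $x$. By (a), the agents $p,f_2(p),f_3(p)$ are distinct occurrences of $x$. The variable of $f_1(p)$ directly follows $x$ in some term, and that of $f_4(p)$ directly precedes $x$ in some term. By (b), these variables differ from $x$ and from each other. So Lemma 2 applies.

For $i=2$, condition (1) says that $U_2$ takes alternate elements of every cycle of $\sigma$. Equivalently, $U_2$ is the set of occurrences made true by some assignment. For $i=1$, it says that $U_1$ is a union of terms and $U_3=P\setminus\sigma(U_1)$. The inclusion $U_1\subseteq U_2$ says that these terms are satisfied, and it implies $U_2\subseteq U_3$.

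Any occurrence can be made true with $U_1=\emptyset$, and any single term can be satisfied. So the instance is fully attainable, and $\mathrm{bsp}=|U_1|$. ∎

For $k\ge3$, take all $2^k$ terms of length $k$ on $x_1,\dots,x_k$, in this cyclic order. The list is balanced, and every assignment satisfies exactly one term. This gives $k2^k$ agents and optimum $k$.

### 3.3 Lists of length 5

**Lemma 5.** *For each $m\ge4$ there is a fully attainable instance with lists of length 5, with $2m(m-1)$ agents and optimum 2. Moreover, given a nonempty graph $G$ of minimum degree at least 2, we can build in polynomial time a fully attainable instance with lists of length 5 and optimum $2\alpha(G)+4$.*

*Proof.* We treat both statements together, letting $G$ have no vertices for the first. Let $K$ be a complete graph on $m\ge4$ vertices, with at least as many darts as $G$. Let $H$ be the disjoint union of four *parts*: two copies $G^0,G^1$ of $G$ and two copies $K^0,K^1$ of $K$. Define $P$, $\mu$ and $\rho$ for $H$ as in Section 3.1, with $\rho$ acting identically on the two copies of each graph.

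For each vertex $v$ of $G$, select one dart $e_v$ with tail $v$. Let $\varphi$ be an injection from the unselected darts of $G$ to the darts of $K$. Let $\tau$ be the permutation of $P$ with the following cycles:

1. $\big(e_v^0,\ e_v^1\big)$ for each vertex $v$ of $G$;
2. $\big((i,j)^0,\ (j,i)^1\big)$ for each dart $(i,j)$ of $K$ outside the image of $\varphi$;
3. $\big((i,j)^0,\ e^0,\ (j,i)^1,\ e^1\big)$ whenever $\varphi(e)=(i,j)$.

Put
$$f_1=\mu\rho\tau,\qquad f_2=\mu\rho,\qquad f_3=\mu,\qquad f_4=f_2^{-1},\qquad f_5=f_1^{-1}.$$

**Claim 1.** *The agents $p,f_1(p),\dots,f_5(p)$ are distinct.*

*Proof.* By Section 3.1, the agents $p,f_2(p),f_3(p),f_4(p)$ are distinct, and they lie in one part. As $\tau$ always changes the part, $f_1(p)$ and $f_5(p)$ lie outside that part. It remains to exclude $f_1^2(p)=p$.

If this equality held, $\tau$ would move $p$ and $f_1(p)$ between the same two parts in opposite directions. Cycles of type 3 make the moves $K^0\to G^0\to K^1\to G^1\to K^0$, and no cycle reverses any of these. So $p$ and $f_1(p)$ both lie on cycles of type 1, or both on cycles of type 2.

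Now ignore superscripts. In the first case $\tau$ acts as the identity, so $f_2^2(p)=p$. This contradicts $f_2(p)\ne f_4(p)$. In the second case $\tau$ acts as $\mu$, so $\mu\rho^2\mu(p)=p$. This is impossible, as the cycles of $\rho$ on $K$ have length $m-1\ge3$. ∎

**Claim 2.** *The stable matchings correspond to the pairs consisting of an independent set $S$ of $H$ and a set of cycles of $\tau$ all of whose darts have tails in $S$. The instance is fully attainable, and $\mathrm{bsp}$ is the total length of the chosen cycles.*

*Proof.* For $i=2$, condition (1) says that $\rho(U_2)=U_2$ and $U_3=P\setminus f_2(U_2)$. Together with $U_2\subseteq U_3$, this says that $U_2$ consists of the darts with tails in an independent set $S$. For $i=1$, it says that $\tau(U_1)=U_1$ and $U_4=P\setminus f_2(U_1)$. The only remaining requirement is $U_1\subseteq U_2$, which implies $U_3\subseteq U_4$.

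Taking $S=\emptyset$ gives everyone her third choice. Taking $S$ to be the tail of $p$, and no cycles, gives $p$ her second. The darts of any cycle of $\tau$ lie in different parts, so their tails are independent. Hence $p$ can also get her first choice. ∎

An independent set contains at most one vertex $i$ of $K^0$ and at most one vertex $j$ of $K^1$. So at most one cycle of type 2 or 3 can be chosen, namely the one through $(i,j)^0$. If $G$ has no vertices, the optimum is therefore 2.

Otherwise, at most $\alpha(G)$ cycles of type 1 can be chosen, so the optimum is at most $2\alpha(G)+4$. For equality, take the same maximum independent set in $G^0$ and $G^1$. One of its vertices is the tail of an unselected dart $e$. With $\varphi(e)=(i,j)$, add vertex $i$ of $K^0$ and vertex $j$ of $K^1$. ∎

This completes the proof of Theorem 1. Appendix A writes out two of the examples.

## 4 Guarantees for short preference lists

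The following bounds hold whether or not the instance is fully attainable.

**Theorem 2.** *Every solvable instance with an acceptable pair has $\mathrm{opt}(I)\ge2$. For $k\ge2$,*
$$N_2(k)\le 2k,\qquad N_3(k)\le k(k+1),\qquad N_4(k)\le k2^{k+1}.$$

### 4.1 Events and their weights

Let $\mathcal S$ be the set of stable matchings. For an acceptable pair $\{a,b\}$, define
$$W(a,b)=\{M\in\mathcal S: a\text{ is unmatched or prefers }b\text{ to }M(a)\},$$
$$B(a,b)=\{M\in\mathcal S: a\text{ prefers }M(a)\text{ to }b\}.$$
By stability, $W(a,b)$ and $W(b,a)$ are disjoint. By Lemma 1,
$$B(a,b)=W(b,a)\quad\text{if }\{a,b\}\text{ is a stable pair.}\tag{2}$$

An *event* is a set $W(a,b)$ other than $\emptyset$ and $\mathcal S$, or the complement of such a set. Events that are equal as sets are the same event. We write $\bar g=\mathcal S\setminus g$.

Call $\{a,b\}$ *active* if $g=W(a,b)$ and $h=W(b,a)$ are both events and $h\neq\bar g$. We form a directed multigraph on the events, in which each active pair contributes the two *twin* arcs $g\to\bar h$ and $h\to\bar g$. An arc $x\to y$ implies $x\subseteq y$. If there is a path from $x$ to $y$, its twins form a path from $\bar y$ to $\bar x$. Paths may have length zero.

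**Lemma 6.** *A set $X$ of events has a common member if and only if there is no path from $g$ to $\bar h$ with $g,h\in X$. In particular, pairwise intersecting events have a common member.*

*Proof.* Such a path implies $g\cap h=\emptyset$. Suppose there is none, and let $Y$ be the set of events reachable from $X$. If $Y$ contained both $x$ and $\bar x$, taking twins would produce such a path. So it does not.

Fix $M_0\in\mathcal S$. Declare the events of $Y$ true and their complements false. Declare any other event true exactly when it contains $M_0$. Also declare $\mathcal S$ true and $\emptyset$ false.

Consider an arc $x\to y$ with $x$ true. Then $\bar x\notin Y$, so $\bar y\notin Y$. Moreover either $x\in Y$ or $M_0\in x$, and in both cases $y$ is true. Hence $W(a,b)$ and $W(b,a)$ are never both true for an active pair. The same holds for any other acceptable pair, since there the two sets are complementary or one is empty.

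Let $a$ have stable partners $b_1,\dots,b_r$, from best to worst. By (2), $B(a,b_j)$ and $W(a,b_j)$ are not both true. Also,
$$B(a,b_1)=W(a,b_r)=\emptyset,\qquad B(a,b_{j+1})=\overline{W(a,b_j)}.$$
So if $W(a,b_j)$ is false, then so is $W(a,b_{j+1})$. Let $i$ be the first index with $W(a,b_i)$ false. Then $b_i$ is the unique stable partner $b$ of $a$ for which $W(a,b)$ and $W(b,a)$ are both false. This condition is symmetric in $a$ and $b$, so setting $M(a)=b_i$ defines a matching.

Now let $b$ be any agent acceptable to $a$. If $a$ is never matched or prefers $b$ to $b_1$, then $W(a,b)=\mathcal S$. Otherwise $W(a,b)=W(a,b_j)$, where $b_j$ is the last stable partner ranked at least as highly as $b$. In both cases, $W(a,b)$ is true exactly when $a$ prefers $b$ to her situation in $M$. Therefore $M$ is stable and lies in every true event. ∎

Call a matched agent *fixed* if she has one stable partner, and *movable* otherwise. Let $c$ be the number of fixed agents, which is even. For a movable agent $a$, let $\beta(a)$ be the event that she gets $\mathrm{best}(a)$, and $\omega(a)$ the event that she gets $\mathrm{worst}(a)$.

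If $b=\mathrm{best}(a)$, then (2) gives $W(b,a)=\emptyset$, so $a=\mathrm{worst}(b)$. Thus $\mathrm{best}$ permutes the movable agents, and $\beta(a)=\omega(\mathrm{best}(a))$. We can therefore define the *weight* of an event by
$$w(g)=|\{a:\beta(a)=g\}|=|\{a:\omega(a)=g\}|.$$
An event is *heavy* if its weight is positive. The weights sum to $n-c$, and
$$\mathrm{bsp}(M)=c+\sum_{g\ni M}w(g).\tag{3}$$

**Lemma 7.** *If some agent is movable, then some event has weight at least 2. Consequently $\mathrm{opt}(I)\ge2$ in every case.*

*Proof.* Choose $a$ so that $\omega(a)$ is inclusion-minimal among heavy events. Let $b$ be her second-worst stable partner. Then $\omega(a)=W(a,b)=B(b,a)$. This set is nonempty, so it contains $\beta(b)$. By minimality, $\beta(b)=\omega(a)=\beta(\mathrm{worst}(a))$, and this event has weight at least 2. If no agent is movable, then $\mathrm{opt}(I)=n\ge2$. ∎

The two expressions for $w$ show that, in any stable matching, equally many movable agents get their best and their worst stable partner. For lists of length at most 2 there are no other possibilities. Every stable matching then has $\mathrm{bsp}=c+(n-c)/2\ge n/2$, so $N_2(k)\le2k$.

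For longer lists we relate arcs to weights.

**Lemma 8.** *If $\{a,b\}$ is active, then $b$ lies strictly between $\mathrm{best}(a)$ and $\mathrm{worst}(a)$ on the list of $a$. Furthermore:*

1. *if $b$ directly precedes $\mathrm{worst}(a)$, then $\omega(a)=W(a,b)$;*
2. *if $b$ directly follows $\mathrm{best}(a)$, then $\beta(a)=W(b,a)$ when $\{a,b\}$ is stable, and $\beta(a)=\overline{W(a,b)}$ when it is not.*

*Proof.* Since $W(a,b)\ne\mathcal S$, agent $a$ is matched and does not prefer $b$ to $\mathrm{best}(a)$. Since $W(a,b)\neq\emptyset$, she prefers $b$ to $\mathrm{worst}(a)$. If $b=\mathrm{best}(a)$, then $W(b,a)=\emptyset$, which is excluded.

Statement 1 is immediate. In statement 2 we have $\beta(a)=B(a,b)$. This equals $W(b,a)$ for a stable pair, by (2), and it is the complement of $W(a,b)$ for any other pair. ∎

### 4.2 Lists of length at most 3

**Lemma 9.** *For lists of length at most 3, we can find in polynomial time a stable matching whose value $v=\mathrm{bsp}(M)$ satisfies $v(v+1)\ge n$. Hence $N_3(k)\le k(k+1)$.*

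We use Brooks' theorem [3]: if $\Delta\ge3$, a graph with maximum degree at most $\Delta$ and no clique on $\Delta+1$ vertices is $\Delta$-colourable. Such a colouring can be found in polynomial time [20].

*Proof.* We may assume that some agent is movable. Choose a matching $M_g\in g$ for every heavy event $g$. Let $\ell$ be the largest value of $\mathrm{bsp}(M_g)$. By Lemma 7, $\ell\ge2$.

By Lemma 8, each agent $a$ belongs to at most one active pair $\{a,b\}$, and then $W(a,b)=\omega(a)$. So at most $w(x)$ arcs leave any event $x$. Every event reachable from a heavy event $g$ contains $M_g$. By (3), at most $\ell$ arcs leave these events in total. Hence at most $\ell$ events are reachable from $g$ by paths of positive length.

Let $\Gamma$ be the graph on the heavy events in which disjoint events are adjacent. Events are nonempty, so no event has a path to its own complement. If $h$ is a neighbour of $g$, Lemma 6 and the twin property therefore give a path from $g$ to $\bar h$. Thus $g$ has at most $\ell$ neighbours other than $\bar g$.

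The maximum degree of $\Gamma$ is therefore at most $\ell+1$. A clique on $\ell+2$ vertices containing $g$ would also contain $\bar g$. A third event in that clique would be disjoint from both, which is impossible. By Brooks' theorem, $\Gamma$ is $(\ell+1)$-colourable.

Some colour class has weight at least $(n-c)/(\ell+1)$. By Lemma 6, its events share a matching, and this matching has value at least $n/(\ell+1)$. We return the best of this matching and the matchings $M_g$. Then $v\ge\ell$ and $v\ge n/(\ell+1)$, so $v(v+1)\ge n$.

Each heavy event is the set of stable matchings containing a particular pair. We can thus test equality and disjointness, and find common members, using forced and forbidden pairs. ∎

### 4.3 Lists of length at most 4

**Lemma 10.** *Suppose that lists have length at most 4 and $\mathrm{opt}(I)\le k$. Then there is a probability distribution on stable matchings under which each matched agent gets her best stable partner with probability at least $2^{-k-1}$.*

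Taking expectations gives $n2^{-k-1}\le k$, so this lemma completes the proof of Theorem 2.

*Proof.* We choose a random set of events in three stages. We then show that the chosen events have a common member, and that each heavy event is chosen often enough.

**Stage 1.** We maintain a set $F$ of events, initially empty. An event is *free* if neither it nor its complement belongs to $F$. While there are free heavy events $g,h$ with $g\cup h=\mathcal S$, select such a pair by a fixed rule. Choose one of the two by a fair coin, and add to $F$ all events reachable from it.

The set $F$ is always closed under following arcs, and it never contains complementary events. Indeed, the events reachable from the chosen event $g$ all contain the nonempty set $g$. If one of them had its complement in $F$ already, then $\bar g$ would be in $F$, contrary to $g$ being free.

From now on, "free" refers to the final set $F$. We record two facts.

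- (i) No two free heavy events have union $\mathcal S$.
- (ii) Every event on a path between two free events is free.

For (ii), suppose that an event on the path, or its complement, is in $F$. Then $F$ also contains the last event of the path, or the complement of the first.

**Stage 2.** Each movable agent $a$ places one token on $\beta(a)$ and one on $\omega(a)$. An event $x$ thus carries $2w(x)$ tokens.

Each member $a$ of an active pair $\{a,b\}$ assigns one of her tokens to that pair. She assigns her $\omega$-token if $b$ directly precedes $\mathrm{worst}(a)$. Otherwise $b$ directly follows $\mathrm{best}(a)$, because her list has at most four entries, and she assigns her $\beta$-token. No token is assigned twice.

Write $g=W(a,b)$ and $h=W(b,a)$. By Lemma 8, after exchanging $a$ and $b$ if necessary, one of three cases holds for the two assigned tokens.

- *Case A: each token lies on $g$ or $h$.* Pick one of the two tokens by a fair coin. Of the two arcs of the pair, mark the one that leaves the event carrying this token.
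- *Case B: the tokens lie on $g$ and $\bar h$.* Mark the arc $g\to\bar h$.
- *Case C: the tokens lie on $\bar g$ and $\bar h$.* Mark nothing.

Every marked arc leaves a heavy event. In Case C, the heavy events $\bar g$ and $\bar h$ have union $\mathcal S$, so by (i) they are not both free. Hence every arc between free events is marked or has a marked twin.

**Stage 3.** From each complementary pair of free events, *light* one by an independent fair coin. A free event $g$ is *good* if all free events reachable from it along marked arcs, including $g$ itself, are lit.

**Claim 3.** *The events in $F$ and the good events have a common member.*

*Proof.* By Lemma 6, it suffices to exclude a path from $g$ to $\bar h$, where each of $g,h$ is good or in $F$. If $g\in F$, then $\bar h\in F$, which is impossible. The case $h\in F$ is symmetric.

So let $g=x_0\to\dots\to x_s=\bar h$ with $g$ and $h$ good. By (ii), all the $x_i$ are free. Suppose that an unmarked arc $x_{i-1}\to x_i$ is followed by a marked arc $x_i\to x_{i+1}$. The twin of the first arc is marked, so $\bar x_i$ is heavy. The second arc shows that $x_i$ is heavy. This contradicts (i).

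Hence, for some $j$, the first $j$ arcs are marked and all later arcs have marked twins. Marked arcs then lead from $g$ to $x_j$ and from $h$ to $\bar x_j$. So both $x_j$ and $\bar x_j$ are lit, a contradiction. ∎

**Claim 4.** *Each heavy event $g$ is good or in $F$ with probability at least $2^{-k-1}$.*

*Proof.* Fix $M\in g$. At each step of Stage 1, at least one of the two candidates contains $M$. Fix a run of Stage 1 in which the chosen event always contains $M$, and let $t$ be its number of steps. This run has probability $2^{-t}$, and we condition on it.

Every event in $F$ contains $M$, and $F$ has weight at least $t$. By (3), $t\le k$. If $g\in F$ we are done. Otherwise $g$ is free, since $M\notin\bar g$.

Let $R$ be the set of free events containing $M$. By (3), its total weight is at most $k-t$. Let $Z$ be the number of marked arcs with both ends in $R$.

The probability that an active pair contributes to $Z$ is at most half the number of its tokens lying on events of $R$. In Case A, this holds because the picked token must lie on an event of $R$. In Case B both tokens must, and in Case C the pair contributes nothing. Summing over the active pairs gives
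$$\mathbb E[Z]\le\sum_{x\in R}w(x)\le k-t.$$

By (ii), any path from $g$ to a free event stays in $R$. So at most $1+Z$ free events are reachable from $g$ along marked arcs. By Jensen's inequality, the conditional probability that $g$ is good is at least
$$\mathbb E\big[2^{-1-Z}\big]\ge2^{-1-(k-t)}.$$
Multiplying by $2^{-t}$ proves the claim. ∎

We output a matching given by Claim 3. Fixed agents always get their best stable partner. For a movable agent $a$, apply Claim 4 to $\beta(a)$. ∎

## 5 Approximability and parameterised complexity results

### 5.1 Inapproximability of BSP-SRI

**Theorem 3.** *For lists of length at most 3, BSP-SRI has a polynomial-time $(\sqrt n+1)$-approximation algorithm. Unless P = NP, for no $\varepsilon>0$ can it be approximated in polynomial time within $n^{1/2-\varepsilon}$ for lists of length 3, or within $n^{1-\varepsilon}$ for lists of length 4. Both lower bounds hold for fully attainable instances, and hence also for FC-SRI.*

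We use Zuckerman's theorem [23]. Unless P = NP, for no $\delta>0$ can a maximum independent set of an $m$-vertex graph be approximated within $m^{1-\delta}$ in polynomial time.

We first remove the balance condition from Lemma 4.

**Lemma 11.** *Consider $\ell\ge1$ terms, each of length $q\ge1$, and let $\mathrm{val}$ be the largest number of them satisfied by one assignment. We can build in polynomial time a fully attainable instance with lists of length 4, with $4(q+2)\ell$ agents and optimum $2(q+2)\,\mathrm{val}$. From a stable matching $M$ we can recover an assignment satisfying at least $\mathrm{bsp}(M)/(2(q+2))$ terms.*

*Proof.* Take new variables $z,z'$. Replace each term $T$ by two copies of $z\wedge z'\wedge T$ and two copies of this longer term with all signs reversed. Order each term cyclically as $z$, then $z'$, then the old variables by increasing index. The new list is balanced.

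If $z$ and $z'$ are both true, an assignment satisfies two new terms for each old term that it satisfies. If both are false, it satisfies two for each old term satisfied by the opposite assignment. Otherwise it satisfies none. Now apply Lemma 4. ∎

For a graph $G$ on $\{1,\dots,m\}$ and a vertex $v$, define the term
$$T^G_v=y_v\wedge\bigwedge_{u\in N(v)}\neg y_u\wedge\bigwedge_{u\notin N(v)\cup\{v\}}y'_u .$$
Each such term has length $m$. A set of these terms can be satisfied together exactly when the corresponding vertices are independent.

We also use *universal* vertices, which are adjacent to all other vertices. Adding them to a nonempty graph does not change its independence number.

*Proof of Theorem 3.* The matching of Lemma 9 has ratio at most $n/v\le v+1$. This is at most $\sqrt n+1$, whether $v\ge\sqrt n$ or $v<\sqrt n$.

For the lower bounds, we may assume that $\varepsilon<1/2$ and that the input graph $G$ has a sufficiently large number $m$ of vertices.

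*Length 3.* Obtain $H$ by adding $m$ universal vertices to $G$. All degrees in $H$ lie between $m$ and $2m$. So $I_3(H)$ has $n\le4m^2$ agents and optimum at least $m\alpha(G)$. A stable matching of value $v$ gives an independent set of $G$ of size at least $v/(2m)$. An $n^{1/2-\varepsilon}$-approximation would therefore approximate $\alpha(G)$ within $4m^{1-2\varepsilon}\le m^{1-\varepsilon}$.

*Length 4.* We use a standard product amplification. Let $t=\lceil4/\varepsilon\rceil$ and take $t$ disjoint copies of the variables. For each tuple $(v_1,\dots,v_t)$ of vertices, form the conjunction of $T^G_{v_1},\dots,T^G_{v_t}$, writing the $i$th in the $i$th copy. This gives $m^t$ terms of length $tm$.

The tuples satisfied by an assignment form a product of $t$ independent sets, and $\mathrm{val}=\alpha(G)^t$. Lemma 11 gives an instance with $n=4(tm+2)m^t\le m^{t+2}$ agents. An $n^{1-\varepsilon}$-approximation would yield a product of size at least $\alpha(G)^t/n^{1-\varepsilon}$. Its largest factor would approximate $\alpha(G)$ within
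$$n^{(1-\varepsilon)/t}\le m^{(1+2/t)(1-\varepsilon)}\le m^{1-\varepsilon/2}.$$
Both conclusions contradict Zuckerman's theorem unless P = NP. ∎

### 5.2 Kernels and W[1]-hardness

A *compression* maps an instance with parameter $k$, in polynomial time, to an equivalent instance of some problem whose size is bounded in terms of $k$. It is a *kernel* if the target problem is the original one.

**Theorem 4.** *The following hold for BSP-DEC-SRI with parameter $k$.*

1. *For lists of length at most 3, there is a kernel with $O(k^2)$ agents. Unless NP ⊆ coNP/poly, there is no compression to $O(k^{2-\varepsilon})$ bits for any $\varepsilon>0$.*
2. *For lists of length at most 4, the problem can be solved in time $2^{O(k^2)}+|I|^{O(1)}$. Unless NP ⊆ coNP/poly, there is no compression of polynomial size.*
3. *For lists of length 5, the problem is W[1]-hard. Under the Exponential Time Hypothesis (ETH), it has no $f(k)n^{o(k)}$-time algorithm for any computable $f$.*

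*The lower bounds hold for fully attainable instances, and hence also for the decision version of FC-SRI.*

Let MAX-IS-DEC be the problem of deciding whether $\alpha(G)\ge K$. It is W[1]-hard with respect to $K$ [11]. Under ETH it has no $f(K)m^{o(K)}$-time algorithm on $m$-vertex graphs [4].

We also use cross-composition [2], in the following form. Take $t$ instances of MAX-IS-DEC with the same number $m$ of vertices, the same number $e$ of edges and the same target $1\le K\le m$. Suppose that we can combine them in polynomial time into one instance of a parameterised problem, which is a yes-instance exactly when one of the inputs is. Then, unless NP ⊆ coNP/poly:

- if the new parameter $k$ is polynomial in $m+\log t$, the problem has no polynomial compression;
- if $k\le\sqrt t\cdot m^{O(1)}$, it has no compression to $O(k^{2-\varepsilon})$ bits.

*Proof. Algorithms.* Let $d\in\{3,4\}$ be the bound on the list length. By Lemma 7 we may assume $k\ge2$. If $n$ exceeds the bound on $N_d(k)$ in Theorem 2, we answer yes.

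Otherwise we delete the agents with empty lists. By stability, every remaining unmatched agent is on the list of a matched agent. So at most $(d+1)n$ agents remain. This is $O(k^2)$ for $d=3$ and $O(k2^k)$ for $d=4$. In the latter case we proceed as in the XP algorithm of [22]: for each set of $k$ matched agents, we force their best stable pairs and test for a stable matching. This takes time $2^{O(k^2)}$.

*Lower bound for length 3.* We arrange the inputs in a table, following Dell and Marx [10]. After repeating inputs if necessary, write them as $G_{ij}$ for $1\le i,j\le r$, where $r=\lceil\sqrt t\,\rceil$.

Create sets $X_1,\dots,X_r$, each consisting of $m$ pairwise nonadjacent vertices numbered $1,\dots,m$. Create sets $Y_1,\dots,Y_r$, each inducing $e$ disjoint edges. If the $h$th edge of $G_{ij}$ is $\{u,v\}$, join one end of the $h$th edge of $Y_j$ to vertex $u$ of $X_i$, and the other end to vertex $v$ of $X_i$. Then $X_i\cup Y_j$ induces $G_{ij}$ with every edge subdivided twice. This graph has independence number $\alpha(G_{ij})+e$ [21].

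Now add all edges between different sets $X_i$, and all edges between different sets $Y_j$. Each independent set of the resulting graph $H$ lies in some $X_i\cup Y_j$. Hence
$$\alpha(H)=e+\max_{i,j}\alpha(G_{ij}).$$

Put $s=m+2e$, so that $H$ has $rs$ vertices and $\alpha(H)\le s$. Obtain $H'$ by adding $L=rs^2+1$ universal vertices. All degrees in $H'$ lie between $L$ and $L+rs$. An independent set of size $a$ thus has degree sum at least $aL$ and less than $(a+1)L$.

By Lemma 3, $I_3(H')$ has optimum at least $k=(K+e)L$ exactly when some input is a yes-instance. As $k\le\sqrt t\cdot m^{O(1)}$, the lower bound follows.

*Lower bound for length 4.* Let the inputs be $G_0,\dots,G_{t-1}$. Take $\lceil\log_2t\rceil$ new variables, and let $C_i$ be the term stating that they spell $i$ in binary. Apply Lemma 11 to all the terms $C_i\wedge T^{G_i}_v$, which have length $q=m+\lceil\log_2t\rceil$.

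An assignment satisfies at most one $C_i$, so $\mathrm{val}=\max_i\alpha(G_i)$. The optimum is therefore at least $k=2(q+2)K$ exactly when some input is a yes-instance. This parameter is polynomial in $m+\log t$.

*Lower bound for length 5.* Given $(G,K)$ with $G$ nonempty, add two universal vertices and apply Lemma 5. The optimum is at least $2K+4$ exactly when $\alpha(G)\ge K$. The reduction takes polynomial time and the new parameter is linear in $K$, so both statements follow. ∎

## 6 Conclusions and future work

We have determined how many roommates can be guaranteed their best stable partner at every list length, up to a factor of 2 in $N_4(k)$. Replacing first choices by best stable partners does not restore approximability. Nor can the exponent in the $O(n^{k+2})$ algorithm of [22] be reduced to $o(k)$ under ETH, even for lists of length 5 in which every choice is attainable.

The constructions extend to complete lists. Append the missing agents to the end of each list. The old stable matchings are perfect, so they remain stable, and Lemma 1 shows that no stable matching uses an appended pair. The examples with optimum 2, the $n^{1-\varepsilon}$ inapproximability and the W[1]-hardness therefore hold for complete lists as well, although full attainability is lost.

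Three questions remain open. What is the exact value of $N_4(k)$? Can the running time for lists of length 4 be reduced to $2^{O(k)}|I|^{O(1)}$? Finally, if an agent is content with any of her $r$ best stable partners, at which list lengths does the guarantee change?

## A Examples of the constructions

### A.1 Lists of length 3

Writing $uv$ for the dart $(u,v)$, the instance $I_3(K_3)$ is as follows.

| Agent | 1st | 2nd | 3rd |
|---|---|---|---|
| 12 | 31 | 21 | 23 |
| 23 | 12 | 32 | 31 |
| 31 | 23 | 13 | 12 |
| 21 | 32 | 12 | 13 |
| 13 | 21 | 31 | 32 |
| 32 | 13 | 23 | 21 |

It has four stable matchings, which together use all nine acceptable pairs.

| Independent set | Stable matching | bsp |
|---|---|---|
| ∅ | {12, 21}, {13, 31}, {23, 32} | 0 |
| {1} | {12, 31}, {13, 21}, {23, 32} | 2 |
| {2} | {21, 32}, {23, 12}, {13, 31} | 2 |
| {3} | {31, 23}, {32, 13}, {12, 21} | 2 |

### A.2 Lists of length 5

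Place $1,\dots,m$ on a circle, where $m\ge4$. For $i\ne j$, let $j^{+}_i$ and $j^{-}_i$ be the successor and predecessor of $j$ once $i$ is removed. The first instance of Lemma 5 has agents $(i,j)^x$, where $i\neq j$ and $x\in\{0,1\}$, with lists
$$(i,j)^x:\qquad (i^{+}_j,\,j)^{1-x}\quad (j^{+}_i,\,i)^x\quad (j,i)^x\quad (j,\,i^{-}_j)^x\quad (i^{-}_j,\,j)^{1-x}.$$
Each agent gets each of her five choices in some stable matching, but no stable matching gives more than two agents their first choice.
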